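# SHARP RATES FOR GENERATIVE LEARNING OF MULTI-VALUED INPUT-SOLUTION MAPPINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generative solvers for non-convex problems are trained on solved instances, propose several candidates for a new input, and keep the best one. We determine how many instances this takes and what the additional candidates are worth. Consider any real-analytic problem with a $d$-dimensional input and finitely many optimal solutions for almost every input. We prove that $O(\log^d(1/\delta))$ instances and a constant number of candidates give expected optimality gap and constraint violation at most $\delta$. The solution mapping may jump or bifurcate, and the solver may break ties arbitrarily and usually return only local optima. The order is optimal even for strongly convex problems. For problems with regular ties, we also find the exact learning exponent for every number $m$ of candidates. When the ties are in general position, the optimal loss from $N$ instances is $N^{-(m+1)+o(1)}$ until $m$ reaches a threshold of at most $d+1$, where it drops to $\exp(-\Omega(N^{1/d}))$. Sampling followed by selection therefore needs exponentially fewer solved instances than single-output supervised learning.

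## 1 INTRODUCTION

Power grids, wireless networks and robots must solve the same non-convex problem repeatedly as its input changes. A popular shortcut is to learn the input-solution mapping from solved instances. For non-convex problems, this mapping is multi-valued and discontinuous, and regression averages incompatible solutions.

Liang & Chen (2024) proposed to learn a distribution of solutions, draw $m$ candidates from it, and select the best. Their theorem bounds the failure probability in terms of the quality of the data distribution and the error of the learned generator. The number $N$ of solved instances does not appear in it, although they identify the preparation of these instances as the main obstacle to scaling. Two questions remain. How much data does a multi-valued mapping need? And do several candidates achieve anything that a better single-output learner could not?

The answers come from a difference between two estimation tasks. An analytic branch of solutions can be extrapolated with exponential accuracy. The place where it ceases to be optimal can only be located to within about $1/N$. A single-output learner must do both tasks, while a learner with enough candidates can leave the second to selection. Our contributions are as follows.

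▷ In Sec. 5.1, we prove the rate $\exp(-\Omega(N^{1/d}))$, with a constant number of candidates, for all analytic problems with almost everywhere finite solution sets. No constraint qualification, second-order condition or separation of branches is needed. Strongly convex problems admit no better order.

▷ In Sec. 5.2, we prove that the optimal loss on a regular problem is $N^{-\kappa_m-1+o(1)}$. Here $\kappa_m$ is the codimension of the set of inputs where more than $m$ optimality regions meet. The lower bound holds for every supervised learner, arbitrarily close to every regular problem.

▷ We also determine the rate of $m$ independent draws from a learned distribution. For fixed $m$, they cannot improve on the exponent of a single candidate, so the gain requires distinct candidates.

## 2 RELATED WORK

Table 1: Guarantees for learning non-unique or discontinuous solutions ($p$ is the number of model parameters).

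| Study | Setting | Guarantee from $N$ instances |
|---|---|---|
| Liang & Chen (2024) | Boltzmann data, $m$ candidates | conditional on the generator's error |
| Jore & Liu (2026) | locally Lipschitz branches | representation only |
| Henrion et al. (2023) | discontinuous functions | training accuracy outside mass $O(p/N)$ |
| Fatemi et al. (2026) | linearly parametrized objective | loss $O(p/N)$ |
| Theorem 1 | analytic problems, $m=O(1)$ | loss $\exp(-\Omega(N^{1/d}))$, sharp |
| Theorem 2 | regular problems, every $m$ | loss $N^{-\kappa_m-1+o(1)}$, sharp |

**Learning input-solution mappings.** Earlier schemes prepare a consistent dataset (Kotary et al., 2021) or train several heads (Li et al., 2018). Jin et al. (2022) use stratification to bound covering numbers of definable solution functions. Fatemi et al. (2026) show that their rate is tight in a distribution-free sense. Learning with lists or with multiple correct answers has also been studied in distribution-free models (Charikar & Pabbaraju, 2023; Hanneke et al., 2026). We assume a bounded input density and, as in Bousquet et al. (2021), fix the problem while $N$ grows.

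**Recovering graphs and supports.** Marx et al. (2021) recover a discontinuous function from the Christoffel–Darboux kernel of its graph, and Henrion et al. (2023) develop this implicit approach. Pauwels et al. (2021) show that finitely many samples determine an irreducible algebraic support. De Vito et al. (2014) estimate supports by kernel thresholding. Our first learner is an estimator of this type, with an analytic kernel chosen so that it extrapolates beyond the support. The nearly $1/N$ accuracy for very smooth boundaries is classical (Mammen & Tsybakov, 1995).

In summary, implicit estimators and boundary rates are known. To our knowledge, the exponential rate for general analytic problems and the exact dependence on $m$ are new.

## 3 PROBLEM STATEMENT

Let $\mathcal C=[-1,1]^d$ and $\mathcal X=[-1,1]^n$. For continuous $f,g_1,\dots,g_s$, consider

$$\min_{x\in\mathcal K_c}f(x,c),\qquad \mathcal K_c=\{x\in\mathcal X: g_1(x,c)\le0,\dots,g_s(x,c)\le0\}.\tag{1}$$

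This includes equality and binary constraints. Write $f^*(c)$ for the optimal value and $X_c^*$ for the optimal set. The violation and the loss of a point are

$$\operatorname{viol}=\max\{0,g_1,\dots,g_s\},\qquad \ell(x,c)=\min\{1,\max\{f(x,c)-f^*(c),\operatorname{viol}(x,c)\}\}.$$

### 3.1 Training data and learners

Inputs follow a law $\nu$ with bounded density on $\mathcal C$. A *solver* is a conditional distribution of $x$ given $c$. It produces $N$ independent pairs $z_i=(c_i,x_i)$.

A *learner* receives these pairs and a new input $c\sim\nu$, and outputs $m$ candidates in $\mathcal X$, possibly at random. As in the supervised training of Liang & Chen, it learns from the pairs alone. The objective and constraints are evaluated only to select among the candidates. Its risk is

$$R_{N,m}=\mathbb E\min_{k\le m}\ell(\hat x_k,c).$$

**Assumption 1.** The functions $f,g_1,\dots,g_s$ are real-analytic near a compact set $W\subset\mathcal C\times\mathcal X$ that contains all optimal pairs and all solver outputs. For $\nu$-almost every $c$, the set $X^*_c$ is nonempty and finite, and the solver returns a strict local minimizer that is global with probability at least $p_0>0$.

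Usually $W=\mathcal C\times\mathcal X$. Finiteness then holds after adding $\langle q,x\rangle$ to $f$, for almost every $q$. Indeed, the optimal value is concave in $q$, the minimizer is unique wherever it is differentiable, and Fubini's theorem applies.

### 3.2 Regular problems and their ties

The exact exponents require more structure.

**Assumption 2.** The density of $\nu$ is bounded below on $\mathcal C$. The solver returns only optimal solutions, each with probability at least $p_0$. The problem is *regular*, meaning that every $c_0\in\mathcal C$ is the center of an open ball $U$ with the following properties.

- **(R1)** There are analytic *branches* $x_1,\dots,x_J:U\to\mathbb R^n$, $J\ge1$, whose values at $c_0$ are the distinct points of $X^*_{c_0}$. There are also $\Lambda\ge0$ and neighborhoods $O_j$ of $x_j(c_0)$ such that, for $c\in U\cap\mathcal C$, the point $x_j(c)$ is feasible and uniquely minimizes $f+\Lambda\operatorname{viol}$ on $O_j\cap\mathcal X$.
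- **(R2)** Put $v_j(c)=f(x_j(c),c)$ and $a_j=\nabla v_j(c_0)$. There is an analytic chart $\varphi$ on $U$ with $\varphi(c_0)=0$, $D\varphi(c_0)=I$ and $v_i-v_j=\langle a_i-a_j,\varphi\rangle$ for all $i,j$.
- **(R3)** Some vector $u$ orthogonal to all $a_i-a_j$ satisfies $c_0+tu\in\operatorname{int}\mathcal C$ for small $t>0$.

Condition (R1) holds under linear independence of the active constraints, strict complementarity and second-order sufficiency. Condition (R2) holds when the distinct functions $v_j$ have affinely independent gradients, and also when they are affine. Identical $v_j$, as produced by symmetry, are allowed. Condition (R3) says that ties meet the boundary transversally; at interior points one takes $u=0$.

Call $\Pi_{c_0}=\operatorname{conv}\{a_1,\dots,a_J\}$ the *tie polytope* at $c_0$. It is the superdifferential of $f^*$. Define

$$\kappa_m=\min\{\dim\Pi_c:\ c\in\mathcal C,\ \Pi_c\text{ has more than }m\text{ vertices}\},\qquad\min\emptyset=\infty.\tag{2}$$

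## 4 OUR GENERATIVE LEARNERS

Each learner maps an input to a finite list $L(c)$. The first handles arbitrary singularities. The second makes the list short enough to attain the exact exponents.

### 4.1 Learner I: continuing the solution graph

Fix a scale $r$, an accuracy $\delta$ and an exponent $\omega$. Put $\tau=\delta^\omega$ and $\lambda=\delta^{\omega^2}$. Cover $\mathcal C\times\mathcal X$ by a grid of closed cubes of side $r$. For a cube $Q$ with center $o$, let $Q^+$ be the concentric cube of side $2r$. For a real power series $F(z)=\sum_\alpha F_\alpha((z-o)/2r)^\alpha$, set $\|F\|_Q^2=\sum_\alpha F_\alpha^2$. Define

$$\sigma_Q(z)=\sup\Big\{|F(z)|:\ \|F\|_Q^2+\frac1{N\lambda^2}\sum_{z_i\in Q^+}F(z_i)^2\le1\Big\}.\tag{3}$$

Thus $\sigma_Q(z)$ is small when every analytic equation that fits the data nearly holds at $z$. Let $L(c)$ be a maximal subset, with pairwise distances greater than $\delta$, of

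$$S_c=\{x\in\mathcal X:\ \sigma_Q(c,x)\le\tau\text{ for some }Q\ni(c,x)\}.$$

Training has a closed form. The norm has reproducing kernel $K(z,z')=\prod_k(1-(z_k-o_k)(z'_k-o_k)/4r^2)^{-1}$, with $k$ ranging over coordinates. If $\mathbf K$ is the Gram matrix of the data in $Q^+$ and $\mathbf k(z)$ is their kernel vector, then

$$\sigma_Q(z)^2=K(z,z)-\mathbf k(z)^\top(\mathbf K+N\lambda^2I)^{-1}\mathbf k(z).$$

### 4.2 Learner II: eliminating beaten branches

Fix a scale $r$ and a degree $D\ge8$, and put $\eta=r^{D/4}$. Given $c$, call a polynomial $P(c')=\sum_{|\alpha|\le D}p_\alpha(c'-c)^\alpha$ *admissible* if

$$\max_{|\alpha|=1}|p_\alpha|=1\quad\text{and}\quad|p_\alpha|\le r^{(1-|\alpha|)/2}\ \text{ for all }\alpha.\tag{4}$$

1. Take the pairs with $|c_i-c|\le r$, and link two if their solutions are within $\sqrt r$. The connected components are *clusters*. A cluster is *close* if one of its inputs is within $r^2$ of $c$.
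2. An admissible $P$ *separates* distinct clusters $(A,B)$ if $P\le\eta$ on the inputs of $A$ and $P\ge-\eta$ on those of $B$. If no separator exists, $A$ and $B$ are *twins*. If separators exist and all have $P(c)>\eta$, then $B$ *beats* $A$.
3. Among the close clusters that no cluster beats, keep a maximal family containing no twins.
4. Fit each kept cluster by a polynomial map of degree at most $D$ that minimizes the maximum error. Put its value at $c$, projected onto $\mathcal X$, in $L(c)$.

### 4.3 Generating and selecting solutions

The learner outputs $L(c)$, truncated or padded arbitrarily to $m$ points. All arbitrary choices are made measurably. Selection discards candidates whose violation exceeds a tolerance and takes the smallest remaining objective. Tolerances of order $\delta$ and $\eta$, respectively, preserve the upper bounds below.

One can instead sample uniformly from $L(c)=\{\hat x_j\}$. The rectified flow from a Gaussian to this distribution is explicit:

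$$\frac{dx}{dt}=\frac{\sum_jw_j\hat x_j-x}{1-t},\qquad w_j\propto\exp\Big(-\frac{|x-t\hat x_j|^2}{2(1-t)^2}\Big),\quad\sum_jw_j=1.$$

## 5 PERFORMANCE ANALYSIS

Constants may depend on the problem, $\nu$ and $p_0$, but not otherwise on the solver.

### 5.1 Solution optimality for general analytic problems

**Theorem 1.** *Under Assumption 1, for every sufficiently small $r$ there are constants $M,C,\omega,\delta_0$ with the following property. If $\delta\le\delta_0$ and $N\ge C\log^d(1/\delta)$, then with probability at least $1-e^{-N/C}$ the list of Learner I satisfies:*

- *for $\nu$-almost every $c$, it contains a point within $\delta$ of a global optimum;*
- *outside a set of inputs of $\nu$-measure at most $\delta$, it has at most $M$ points.*

*This remains true if each recorded solution is perturbed arbitrarily by at most $\lambda=\delta^{\omega^2}$. Consequently, for $m\ge M$, large $N$ and a suitable $\delta$,*

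$$R_{N,m}\le\exp(-N^{1/d}/C).\tag{5}$$

*Conversely, for every learner and every $m$, there is an analytic problem, strongly convex in $x\in[-1,1]$, with $R_{N,m}\ge m^{-2}\exp(-CN^{1/d})$ for infinitely many $N$.*

The proof is in Appendix B. We make two **remarks**. First, multi-valuedness, jumps and inconsistent labels affect only the constant in the sample complexity. Second, the learner surpasses its solver: it is globally near-optimal on almost all inputs, even if the solver succeeds only with probability $p_0$.

### 5.2 The exact value of each candidate

**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix $m\ge1$.*

- *If $\kappa_m<\infty$, Learner II with $D=\lceil(\log N)^{2/3}\rceil$ and $r=e^{-D}$ has*
$$R_{N,m}\le N^{-\kappa_m-1+o(1)}.\tag{6}$$
- *If $\kappa_m=\infty$, Learner II with any sufficiently small fixed $r$ and $D=\lfloor r^4N^{1/d}\rfloor$ satisfies (5).*
- *Suppose $\kappa_m<\infty$. There are objectives $f_h$, for $h$ near $0\in\mathbb R^d$, with $\sup|f_h-f|\le C|h|$. With the original constraints and the solver that is uniform on the optimal set, they satisfy both assumptions and have the same exponents (2). For every learner and every large $N$, some $|h|\le C/N$ has*
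$$R_{N,m}(f_h)\ge N^{-\kappa_m-1}/C.\tag{7}$$
*Moreover, for every learner, every neighborhood of $0$ contains a fixed $h$ for which (7) holds infinitely often.*

Call a learner an *independent sampler* if its candidates are i.i.d. given the data and the input.

**Theorem 3.** *Under the same assumptions, suppose $\kappa_1<\infty$ and put*

$$\Phi_{N,m}=\max_{j\ge1:\ \kappa_j<\infty}N^{-\kappa_j-1}\Big(\frac j{j+1}\Big)^m.$$

- *Sampling uniformly from the list used for (6) gives $R_{N,m}\le N^{o(1)}\Phi_{N,m}+O(N^{-k})$ for every $k$, uniformly in $m$.*
- *For every independent sampler, every large $N$ and every $m$, some $|h|\le C/N$ has $R_{N,m}(f_h)\ge\Phi_{N,m}/C$.*

The proofs are in Appendix C. We make two further **remarks**. First, $\kappa_1=1$ as soon as $f^*$ has a kink. A single-output learner then needs $\Omega(\delta^{-1/2})$ instances, whatever its architecture or loss function, while constantly many candidates need $O(\log^d(1/\delta))$. Second, an independent sampler suffers a loss of order at least $2^{-m}N^{-2}$. Improving its exponent takes $\Omega(\log N)$ draws, whereas two distinct candidates suffice.

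### 5.3 Complexity and limitations

For fixed $n,d,m,r$, Learner I uses polynomially many arithmetic operations in $N$. Training inverts Gram matrices, and each candidate is found by a semialgebraic feasibility problem in $n$ variables (Renegar, 1992). Learner II uses only linear programs, with $2d$ cases for the normalization in (4). For fixed $d$, its cost is polynomial in both $N$ and $n$.

The constants can be large in high dimension. The upper bounds concern the learners above, and we do not show that gradient training of a neural vector field attains them. The lower bounds concern learners trained on pairs, since a learner with access to $f$ can perform selection internally. Theorem 1 covers bifurcations and changes of active set, but Theorems 2 and 3 generally do not. Continua of optimal solutions and positive-temperature data are outside our assumptions.

## 6 EXAMPLES

**Ties in general position.** If all tie polytopes are simplices, let $m^*\le d+1$ be their largest number of vertices. Then $\kappa_m=m$ for $m<m^*$ and $\kappa_m=\infty$ otherwise. An example with $m^*=d+1$ is

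$$f(x,c)=\prod_{j=0}^d|x-p_j|^2+\epsilon\langle c,x\rangle,$$

where $n=d$, the $p_j$ are affinely independent interior points, and $\epsilon$ is small. For $d=2$, one, two and three candidates give $N^{-2+o(1)}$, $N^{-3+o(1)}$ and $\exp(-\Omega(\sqrt N))$.

**Combinatorial problems.** Binary problems with fixed constraints and objectives linear in $c$ are regular, with $\varphi(c)=c-c_0$ and $u=-c_0$. For $\langle c,x\rangle$ on $\{\pm1\}^d$, the tie polytopes are cubes, so $\kappa_m=\lceil\log_2(m+1)\rceil$ for $m<2^d$. Here each extra power of $N$ requires doubling the list. For weighted maximum cut, the tie polytopes are the faces of the cut polytope, up to an affine map.

**Continuous engineering problems.** Wireless power control, AC optimal power flow and inverse kinematics have analytic formulations. Theorem 1 applies to them with any solver as in Assumption 1, after a generic linear tilt if one is needed for finiteness.

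## 7 CONCLUSION

With a constant number of candidates, analytic non-convex problems have the same order of sample complexity as analytic strongly convex ones. With fewer candidates, the loss on a regular problem is polynomial, and the tie polytopes determine its exponent. It remains open to find the exact exponents at degenerate ties and to attain these rates by neural training.

## A STANDARD TOOLS

The constant $C\ge1$ may change from line to line. We write $|E|$ for Lebesgue measure, $\pi(c,x)=c$, and $Z_c=\{x:(c,x)\in Z\}$.

**(T1) Sampling** (Vapnik & Chervonenkis, 1971; Haussler & Welzl, 1987). Take $N$ i.i.d. points and a family of sets of VC dimension at most $V$.

- If $N\ge CV/\varepsilon^2$, all empirical frequencies are within $\varepsilon$ of their means, with probability at least $1-e^{-\varepsilon^2N/C}$.
- If $N\ge CV\varepsilon^{-1}\log(2/\varepsilon)$, every set of mass at least $\varepsilon$ contains a sample, with probability at least $1-e^{-\varepsilon N/C}$.

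Sets defined by boundedly many inequalities, each linear in $O(D^d)$ parameters, have $V=O(D^d)$.

**(T2) Remez inequality** (Brudnyi & Ganzburg, 1973). If $B\subset\mathbb R^k$ is a convex body, $E\subset B$, $|E|\ge\gamma|B|$ and $\deg P\le D$, then $\sup_B|P|\le(4k/\gamma)^D\sup_E|P|$.

**(T3) Propagation of smallness** (Vessella, 1999; Apraiz et al., 2014). Let $B_1\subset\mathbb R^d$ be the closed unit ball. For each $\gamma>0$ there are $C,\alpha>0$ with the following property. If $G$ is holomorphic and bounded by $1$ on the complex ball of radius $3$, is real on real points, and $E\subset B_1$ has $|E|\ge\gamma$, then $\sup_{B_1}|G|\le C(\sup_E|G|)^\alpha$.

**(T4) Analytic geometry** (Łojasiewicz, 1965; Bierstone & Milman, 1988; van den Dries & Miller, 1996).

- (a) A compact semianalytic set splits into finitely many connected semianalytic manifolds on which finitely many given analytic maps have constant rank. Closure preserves semianalyticity and dimension.
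- (b) A semianalytic set of dimension at most $d$ is locally contained in the zero set of an analytic function, with that zero set also of dimension at most $d$.
- (c) A compact subanalytic set of dimension at most $k$ is the analytic image of a compact analytic manifold of dimension at most $k$. Hence, in $\mathbb R^d$ with $k<d$, its $t$-neighborhood has measure $O(t)$ as $t\to0$.
- (d) If $Z\subset\mathbb R^{d+n}$ is compact subanalytic of dimension at most $d$, there is a compact subanalytic $E\subset\mathbb R^d$ of dimension less than $d$ such that, over each component of its complement, $Z$ is a finite union of continuous graphs. There are finitely many components.
- (e) If $F,H$ are continuous subanalytic functions on a compact subanalytic set, and $H=0$ wherever $F=0$, then $|H|^A\le C|F|$ for some $A,C>0$.

**(T5) Error bound** (Hoffman, 1952). For finitely many polyhedral cones $R_i$, one has $\operatorname{dist}(y,\bigcap_iR_i)\le C\max_i\operatorname{dist}(y,R_i)$.

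## B PROOF FOR THEOREM 1

Write $z_i^\circ$ for the exact pairs and $z_i$ for the recorded ones. Assume $\lambda\le r/2$. Constants here may depend on $r$, but not on $\lambda$ or $N$. By Cauchy–Schwarz, the functions with $\|F\|_Q\le1$ are uniformly bounded and Lipschitz on the complex polydisc of radius $3r/2$ about the center of $Q$.

**Lemma 1.** *There is a compact semianalytic set $T$ of dimension at most $d$ such that, for $\nu$-almost every $c$, the fiber $T_c$ contains $X_c^*$ and all solver outputs.*

*Proof.* Enlarge $W$ to a finite union of closed boxes within the domain of analyticity. By (T4a), partition $\{(c,x)\in W:x\in\mathcal K_c\}$ into manifolds on which $\pi$ and $(\pi,f)$ have constant rank. The manifolds with $\operatorname{rank}\pi<d$ project to a null set of inputs, which we discard.

Let $x$ be a strict local minimizer at a remaining input $c$, with $(c,x)$ in the manifold $Y$. Then $x$ is a critical point of $f$ on the manifold $Y_c$. So $(\pi,f)$ has rank $d$ at this point, and hence throughout $Y$. Thus $f$ is locally constant on $Y_c$. Strictness forces $\dim Y_c=0$, so $\dim Y=d$.

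Let $T$ be the closure of the union of the $d$-dimensional manifolds. Every point of a finite $X_c^*$ is a strict local minimizer, so $T$ has the required property. ∎

**Lemma 2 (coverage).** *There is $\alpha>0$ such that, if $N\ge C\log^d(1/\lambda)$, the following holds with probability at least $1-e^{-N/C}$. For $\nu$-almost every $c$, some $x\in X_c^*$ and $Q\ni(c,x)$ satisfy $\sigma_Q(c,x)\le C\lambda^\alpha$.*

*Proof.* By (T4c) and compactness, finitely many sets $\psi_k(B_1)$ cover $T$, where each $\psi_k$ is holomorphic on the complex ball of radius $3$, is real on real points, and has complex image of diameter at most $r/2$. Call each nonempty set $T\cap\psi_k(B_1)\cap Q$ a *piece*, and let $I$ be the number of pieces.

Partition the inputs into finitely many classes according to which pieces contain an optimal pair over the input. Ignore the $\nu$-null classes. Let $\gamma$ be $p_0/(4I)$ times the smallest remaining class mass. With probability at least $1-Ce^{-N/C}$, every class contains the inputs of at least $2I\gamma N$ globally optimal training pairs.

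Fix a class. Some piece $Y=T\cap\psi_k(B_1)\cap Q$ contains at least $2\gamma N$ of these exact pairs. By the definition of the classes, $Y$ contains an optimal pair over every input of the class. It therefore suffices to bound $\sigma_Q$ on $Y$.

Let $F$ satisfy the constraint in (3). At most $\gamma N$ recorded points in $Q^+$ have $|F|>\lambda/\sqrt\gamma$. Hence $|F|\le C\lambda$ at no fewer than $\gamma N$ exact pairs in $Y$. Put $G=F\circ\psi_k$, which is bounded by $C$ on the complex ball of radius $3$. Its Taylor polynomial $P$ of degree $D=\lceil\log(1/\lambda)\rceil$ satisfies $|G-P|\le C3^{-D}\le C\lambda$ on $B_1$.

Fix a Borel right inverse $t:Y\to B_1$ of $\psi_k$. The sets $\{z\in Y:|P(t(z))|\le b\}$, over all $b$ and all $P$ of degree at most $D$, have VC dimension $O(D^d)$. Apply (T1) with $\varepsilon=\gamma/2$ to this family, for every piece. Simultaneously for all $F$, the set $E=\{t\in B_1:|P(t)|\le C\lambda\}$ then satisfies

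$$\gamma/2\le\nu(\pi\psi_k(E))\le C|E|.$$

The second inequality holds because $\pi\psi_k$ is Lipschitz and the density is bounded. Since $|G|\le C\lambda$ on $E$, (T3) gives $|G|\le C\lambda^\alpha$ on $B_1$. Take the supremum over $F$. ∎

**Lemma 3 (few candidates).** *For small $r$, there are $M,A$ such that the following holds almost surely for small $\delta$ and $\tau\le\delta^{4A}$. Outside a set of inputs of $\nu$-measure $\delta$, the set $S_c$ is covered by $M$ balls of radius $\delta/2$.*

*Proof.* If $Q^+$ contains no data, then $\sigma_Q\ge1$. We may thus restrict to the finitely many cubes with $Q^+$ within $r/2$ of $T$.

Apply (T4b) at each point of $T$ and take a Lebesgue number of the resulting cover by complex neighborhoods. For small $r$, each relevant cube then has a function $F_Q$, holomorphic and bounded on the concentric polydisc of radius $3r$, that is real on real points and vanishes on $T$ there. Its zero set $Z$ in $Q$ has dimension at most $d$. Cauchy's estimates give $\|F_Q\|_Q<\infty$. Also $|F_Q(z_i)|\le C\lambda$ for $z_i\in Q^+$, since $z_i^\circ\in T$. Therefore (3) gives

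$$|F_Q|\le C\sigma_Q\quad\text{on }Q.$$

Take $E$ from (T4d), enlarged to include the boundary of $\pi(Q)$. Off $E$, the fibers $Z_c$ have at most $M_Q$ points. The function

$$H(c,x)=\operatorname{dist}(c,E)\min\{1,\operatorname{dist}(x,Z_c)\}$$

is subanalytic and vanishes on $Z$. It is continuous on $Q$, because its second factor is bounded and is continuous off $E$. By (T4e), $H^A\le C\sigma_Q$, with one $A$ for all cubes.

Discard the inputs within $\delta^2$ of any of the sets $E$. By (T4c), their mass is at most $C\delta^2\le\delta$. At any other input, $\sigma_Q(c,x)\le\tau$ implies $\operatorname{dist}(x,Z_c)\le C\delta^2\le\delta/2$. Take $M=\sum_QM_Q$. ∎

**The upper bound.** Choose $\omega\ge\max\{4A,2/\alpha,1\}$. For small $\delta$ we have $C\lambda^\alpha\le\tau$. By Lemma 2, $S_c$ contains a global optimum, and maximality puts a point of $L(c)$ within $\delta$ of it. Each ball in Lemma 3 contains at most one point of $L(c)$. Finally, $f$ and the constraints are Lipschitz near $W$, so $R_{N,m}\le C\delta+e^{-N/C}$. Taking $\log(1/\delta)=(N/C)^{1/d}$ proves (5).

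**The lower bound.** Let $G(c)=\sum_\alpha\xi_\alpha(c/2)^\alpha$, with independent standard Gaussian coefficients. Almost surely $G$ is analytic near $\mathcal C$. Take $f=(x-\tanh G(c))^2$.

Condition on the training inputs. Some nonzero polynomial $P$, of degree at most $\lceil N^{1/d}\rceil$ in each variable, vanishes at all of them. Normalize its coefficient vector in the basis $(c/2)^\alpha$ to unit length. The coefficients of a degree-$D$ polynomial are at most $C^D$ times its supremum on $\mathcal C$. Together with (T2), this shows that $|P|\ge b:=\exp(-CN^{1/d})$ on a set of $\nu$-measure at least $1/2$.

Write $G=\xi P+G'$, with $\xi$ standard Gaussian and independent of $G'$. The data, and hence the candidates, are independent of $\xi$. Choose $B$ with $\Pr(|G(c)|>B)\le1/8$ for all $c$. When $|P(c)|\ge b$, the probability that $|G(c)|\le B$ and some candidate lies within $t$ of $\tanh G(c)$ is at most $Cmt/b$. Take $t=b/(8Cm)$. The best loss is then at least $t^2$ with probability at least $1/4$.

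Thus, for each $N$, a set of functions $G$ of probability at least $1/8$ has $R_{N,m}\ge t^2/8$. By the reverse Fatou lemma, some $G$ belongs to infinitely many of these sets. ∎

## C PROOF FOR THEOREMS 2 AND 3

In C.1 and C.2, constants are independent of $r,D,N$ and the query $c$.

### C.1 Local geometry

Fix $c_0$ and put $\Pi=\Pi_{c_0}$. Take the $O_j$ to be disjoint closed balls, and shrink $U$ so that $x_j(U)\subset\operatorname{int}O_j$. At $c_0$, the loss is bounded below outside $\bigcup_jO_j$, by compactness. Since $f^*\le v_1$, the same holds throughout $U\cap\mathcal C$ after shrinking $U$. By (R1) and (R2),

$$f^*(c)=\min_jv_j(c),\qquad X_c^*=\{x_j(c):\langle a_j,\varphi(c)\rangle\text{ is minimal}\}.\tag{8}$$

Branches from different charts that pass through the same optimal pair agree nearby, by the uniqueness in (R1) and analyticity.

For a face $F$ of $\Pi$, including $\Pi$ itself, let

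$$R_F=\{y:F\subset\arg\min_{a\in\Pi}\langle a,y\rangle\}.$$

This cone has codimension $\dim F$. Write $R_j$ when $F$ is the vertex $a_j$. Every $R_F$ contains the line through the vector $u$ of (R3). We can therefore fix $e_F$ in its relative interior, with $|e_F|\le1/4$ and $c_0+te_F\in\operatorname{int}\mathcal C$ for small $t>0$.

By (8), tie polytopes near $c_0$ are affine copies of faces of $\Pi$. Conversely, each face $F$ occurs at the interior input $\varphi^{-1}(te_F)$, for small $t>0$. In particular,

$$\text{a face with more than }j\text{ vertices has dimension at least }\kappa_j.\tag{9}$$

Shrink $U$ again, so that it meets only the facets of $\mathcal C$ containing $c_0$ and $\|D\varphi-I\|$ is sufficiently small on it. Cover $\mathcal C$ by finitely many of the concentric balls of half the radius. We analyze each query in one such ball and put $y=\varphi(c)$.

**Lemma 4.** *There is $\theta\in(0,1/8)$ such that the following holds for small $r$. Let $0<\rho\le r$, $y'\in R_F$ and $|y-y'|\le2r\rho$. Then the ball $\mathcal B=B(y'+\rho e_F,\theta\rho)$ satisfies $\varphi^{-1}(\mathcal B)\subset\mathcal C\cap B(c,\rho)$, and only branches with $a_j\in F$ are optimal there.*

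*Proof.* Points of $\varphi^{-1}(\mathcal B)$ have the form $c+\rho(e_F+w)$, with $|w|\le C(\theta+r+\sup\|D\varphi-I\|)$. When this is small, $e_F+w$ has norm below one and points inward at every facet through $c_0$. For the last claim, if $a\in F$ and $a_j\notin F$, then $\langle a_j-a,y'\rangle\ge0$ and $\langle a_j-a,e_F\rangle>0$. Take $\theta$ small relative to these finitely many positive numbers. ∎

### C.2 Analysis of Learner II

Let $\mathcal E$ be the event that every set $\{(c',x)\in B\times B':P(c')>0\}$ of mass at least $\varepsilon$ contains a training pair, for all balls $B,B'$ and all $P$ of degree at most $D$. This family has VC dimension $O(D^d)$.

**Lemma 5.** *Let $r$ be small and $\varepsilon\le r^{2d+1}$. Put $\beta=r^{-d}(\varepsilon+\eta)$ and $b=C_1^D\beta$, with $C_1$ a sufficiently large constant. Almost surely on $\mathcal E$, the following holds for every $c$. Each point of $L(c)$ is within $\eta$ of a branch value $x_j(c)$. The corresponding $a_j$ are distinct vertices of $\Pi$ with $\operatorname{dist}(y,R_j)\le b$, and at least one of these branches is optimal at $c$.*

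*Proof.* **(a) Clusters.** Each branch varies by at most $Cr<\sqrt r$ over $B(c,r)$, while distinct branches are a fixed distance apart. So the clusters are exactly the nonempty groups of local data on the same branch, and we index them by $j$. Almost surely no training input lies on a hypersurface $\langle a_i-a_j,\varphi\rangle=0$ with $a_i\ne a_j$. Thus only branches with $a_j$ a vertex occur.

By $\mathcal E$ and Assumption 2, for every ball $B\subset B(c,r)$ and every $P$ of degree at most $D$:

> $(\star)$ If no training pair on branch $j$ has its input in $B\cap\{P>0\}$, then branch $j$ is optimal on a subset of $\mathcal C\cap B\cap\{P>0\}$ of measure at most $C\varepsilon$.

Some branch with $a_j$ a vertex is optimal at $c$. By Lemma 4 with $y'=y$ and $\rho=r^2$, it is optimal on measure at least $r^{2d}/C$ within $B(c,r^2)$. By $(\star)$, it has a close cluster.

Every close cluster $j$ has $\operatorname{dist}(y,R_j)\le2r^2$. Lemma 4 with $\rho=r$ then supplies a ball $\mathcal B_j\subset B(y,r)$ of radius $\theta r$ on whose preimage branch $j$ is optimal.

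**(b) Fits.** The degree-$D$ Taylor polynomial of $x_j$ at $c$ has error at most $(Cr)^D$ on $B(c,r)$. For a close cluster, the fit therefore differs from it by at most $2(Cr)^D$ at the cluster's inputs. By $(\star)$, each coordinate obeys the same bound on at least half of $\varphi^{-1}(\mathcal B_j)$, which is a fixed fraction of $B(c,r)$. By (T2), the error at $c$ is at most $(Cr)^D\le\eta$.

**(c) Admissible polynomials are nearly affine.** By (4), $|P|\le2^d\sqrt r$ on the complex polydisc of radius $\sqrt r/2$ about $c$. Hence $q=P\circ\varphi^{-1}$ is holomorphic and $O(\sqrt r)$ on a complex ball of radius $\sqrt r/C$ about $y$. Put $\zeta=\nabla q(y)$. Cauchy's estimates give

$$1/C\le|\zeta|\le C,\qquad|\nabla q-\zeta|\le C\sqrt r\quad\text{on }B(y,r).\tag{10}$$

On this ball, $q$ is also within $(C\sqrt r)^D\le\eta$ of a polynomial of degree at most $D$.

**(d) Twins.** Let $i$ be close and let $j$ be another cluster. Suppose $a_i=a_j$. Both branches are then optimal over $\mathcal B_i$. By $(\star)$, a separator would satisfy $|q|\le\eta$ on all of $\mathcal B_i$ except for measure $C\varepsilon$. But (10) bounds the measure of $\{|q|\le\eta\}\cap\mathcal B_i$ by $C\eta r^{d-1}\le Cr^{d+1}$. So no separator exists, and $i,j$ are twins.

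Suppose instead $a_i\ne a_j$. Take the degree-$D$ Taylor polynomial at $c$ of $(v_i-v_j)/\|\nabla(v_i-v_j)(c)\|_\infty$. Its constant term is $O(r)$, since $v_i-v_j$ has a zero in $B(c,r)$. Its other coefficients are at most $C^{|\alpha|}$, and its error on $B(c,r)$ is at most $\eta$. It is therefore an admissible separator, whose value at $c$ has the sign of $v_i(c)-v_j(c)$.

Consequently, close clusters are twins exactly when they have the same vertex, and a close cluster that is optimal at $c$ is never beaten. The list contains the candidate of that cluster or of a twin, which is also optimal.

**(e) Elimination.** It remains to show that a close cluster $i$ with $t=\operatorname{dist}(y,R_i)>b$ is beaten. Note that $\beta\le t\le2r^2$ in this case.

Let $y'$ be the projection of $y$ onto $R_i$. Then $y-y'=\sum_j\mu_j(a_i-a_j)$ with $\mu_j\ge0$, summed over edges $F=[a_i,a_j]$ with $y'\in R_F$. By Carathéodory's theorem, we may use linearly independent vectors, so $\sum\mu_j\le Ct$. Since $t^2=\sum_j\mu_j\langle a_i-a_j,y\rangle$, one of these edges satisfies

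$$\langle e,y\rangle\ge t/C,\qquad e=\frac{a_i-a_j}{|a_i-a_j|}.\tag{11}$$

Apply Lemma 4 to this edge with $\rho=r$. The resulting ball $\mathcal B\subset B(y,r)$ has its center $y_0$ on the hyperplane $H=e^\perp$. Branch $i$ is optimal over the half where $\langle e,\cdot\rangle<0$, and branch $j$ over the other half. So cluster $j$ is nonempty by $(\star)$, and separators of $(i,j)$ exist by (d). For any of them, $(\star)$ gives

$$|\mathcal B\cap\{\langle e,\cdot\rangle<0,\ q>\eta\}|+|\mathcal B\cap\{\langle e,\cdot\rangle>0,\ q<-\eta\}|\le C\varepsilon.\tag{12}$$

We first claim that $\langle\zeta,e\rangle\ge|\zeta|/2$. Otherwise $w=\zeta/|\zeta|-e$ has $\langle\zeta,w\rangle>|\zeta|/2$ and $\langle e,w\rangle<-1/2$. The points $y_\pm=y_0\pm\theta rw/4$ then satisfy $q(y_+)-q(y_-)\ge r/C$, by (10). Hence $q(y_+)\ge r/C$ or $q(y_-)\le-r/C$. One of the two sets in (12) thus contains a ball of radius $r/C$, which is a contradiction.

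Next, let $\mathcal D=H\cap B(y_0,\theta r/2)$. If $q>2\beta$ at a point of $\mathcal D$, the segment of length $\beta/C$ leaving it in direction $-e$ lies in the first set of (12). If $q<-2\beta$, the opposite segment lies in the second set. By Fubini's theorem, $\{|q|>2\beta\}\cap\mathcal D$ has $(d-1)$-dimensional measure at most $C\varepsilon/\beta\le Cr^d$. This is less than half the measure of $\mathcal D$.

Apply (T2) within $H$ to the polynomial approximation from (c). It gives $|q|\le C^D\beta$ on $H\cap B(y,r)$. For $d=1$, the set $H$ is a point, and the bound follows directly using counting measure.

Integrate $\partial_eq\ge1/C$ from the projection of $y$ onto $H$ up to $y$. By (11),

$$P(c)=q(y)\ge t/C-C^D\beta>\eta$$

when $C_1$ is large enough. Hence $j$ beats $i$. ∎

### C.3 Upper bounds

On $\mathcal E$, Lemma 5 shows that some list member has loss at most $C\eta$ and every member has loss at most $Cb$.

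Suppose the list has more than $j$ members. Then $y$ is within $b$ of $j+1$ vertex cones. Their intersection is $R_F$, where $F$ is the smallest face containing these vertices. By (T5), $\operatorname{dist}(y,R_F)\le Cb$. By (9), this is impossible if $\kappa_j=\infty$. Otherwise, for $b\le1$, summing over faces and charts gives

$$\nu\{c:|L(c)|>j\}\le Cb^{\kappa_j}.\tag{13}$$

For $D=\lceil(\log N)^{2/3}\rceil$ and $r=e^{-D}$, take $\varepsilon=1/(rN)$. Then $\varepsilon\le r^{2d+1}$ for large $N$. Both $\eta=e^{-D^2/4}$ and, by (T1), $\Pr(\mathcal E^c)$ decay faster than every power of $N$. Also $b=N^{-1+o(1)}$. Now (6) follows from

$$R_{N,m}\le Cb^{\kappa_m+1}+C\eta+\Pr(\mathcal E^c).$$

Under uniform independent sampling from a list of size $j+1$, the good member is missed with probability at most $(j/(j+1))^m$. Summing (13) over the finitely many possible list sizes proves the upper bound of Theorem 3.

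If $\kappa_m=\infty$, take $r$ fixed, $D=\lfloor r^4N^{1/d}\rfloor$ and $\varepsilon=r^{2d+1}$. For small $r$, the hypothesis of (T1) holds. On $\mathcal E$, the list is never truncated. Thus $R_{N,m}\le Cr^{D/4}+e^{-\varepsilon N/C}$, which gives (5).

### C.4 Lower bounds

**The family.** We translate the ties while leaving every branch fixed. By (8), the set $\Gamma$ of optimal pairs is compact. Each $z\in\Gamma$ determines the germ $v_z$ of the value along its branch, and germs at nearby points of $\Gamma$ continue one another. By compactness, there is $\rho>0$ such that, for small $h$,

$$\Delta_h(c,x)=v_z(c+h)-v_z(c)\qquad(z\in\Gamma,\ |(c,x)-z|<\rho)$$

does not depend on the choice of $z$. This defines an analytic function on the $\rho$-neighborhood of $\Gamma$. Let $\chi$ be a continuous cutoff supported there and equal to one on the $\rho/2$-neighborhood. Put $f_h=f+\chi\Delta_h$.

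Choose the charts so that each $U\times O_j$ lies within $\rho/2$ of $(c_0,x_j(c_0))$. On this set, $f_h-f$ is independent of $x$. Outside the $O_j$, the loss remains bounded below for small $h$. So $f_h$ satisfies Assumption 1 and (R1), with the same branches $x_j(c)$ and with values $v_j(c+h)$.

At an input $c_1$, condition (R2) holds with the chart $D\varphi(c_1+h)^{-1}(\varphi(\cdot+h)-\varphi(c_1+h))$. Condition (R3) holds with $D\varphi(c_1+h)^{-1}u$. The tie polytopes of $f_h$ are copies of faces of the original ones. All those faces still occur, since they occur for $f$ at interior inputs. Hence the exponents are unchanged.

**Indistinguishable problems.** Fix $j$ with $\kappa=\kappa_j<\infty$. Choose an interior $c_0$ whose tie polytope $\Pi$ has dimension $\kappa$ and, after relabeling, distinct vertices $a_0,\dots,a_j$. Let $e_i$ be the fixed interior vector of $R_i$. For any small $h$, put

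$$h_i=h+be_i\quad(0\le i\le j),\qquad b=\gamma/N.$$

The optimal sets of the problems $f_{h_i}$ coincide unless $\varphi(c+h)$ is within $Cb$ of a tie hyperplane in the relevant chart. Such inputs have mass at most $Cb$. For a small constant $\gamma$, we can therefore couple the $j+1$ datasets to be identical with probability at least $1/2$. We also use the same query and the same learner randomness for all of them.

Let $\mathcal A$ be the set of inputs near $c_0$ with $\operatorname{dist}(\varphi(c+h),R_\Pi)\le\theta'b$, for a small constant $\theta'$. As $R_\Pi$ is a subspace of codimension $\kappa$, we have $\nu(\mathcal A)\ge b^\kappa/C$. Since $D\varphi$ is close to $I$, every $c\in\mathcal A$ satisfies

$$v_l(c+h_i)-v_i(c+h_i)\ge b/C\qquad\text{whenever }a_l\ne a_i.$$

Put $G_i=\bigcup_{l:\,a_l=a_i}O_l$. By (R1), any $x\in O_l\cap\mathcal X$ with $a_l\ne a_i$ has $f_{h_i}+\Lambda\operatorname{viol}\ge f^*_{h_i}+b/C$. Points outside all the $O_l$ have loss bounded below. Thus, on $\mathcal A$, every candidate outside $G_i$ has loss at least $b/C$ for $f_{h_i}$.

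The sets $G_0,\dots,G_j$ are disjoint. For $j=m$, any $m$ candidates miss one of them. Therefore

$$\sum_{i=0}^mR_{N,m}(f_{h_i})\ge\tfrac12\,\nu(\mathcal A)\,b/C\ge N^{-\kappa_m-1}/C.\tag{14}$$

Taking $h=0$ proves (7).

For an independent sampler and any $j$ with $\kappa_j<\infty$, some $G_i$ has conditional probability at most $1/(j+1)$. All $m$ draws miss it with probability at least $(j/(j+1))^m$. The same computation, with the $j$ that attains $\Phi_{N,m}$, proves the lower bound of Theorem 3.

**A fixed hard problem.** Let $H_N$ be the set of $h$ satisfying (7), with the constant supplied by (14). Take any small ball $B$ about $0$. For large $N$, (14) shows that $B$ is covered by the $m+1$ translates $(H_N\cap2B)-be_i$. So $|H_N\cap2B|\ge|B|/(m+1)$. By the reverse Fatou lemma, a set of $h\in2B$ of positive measure lies in infinitely many $H_N$. ∎
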